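# Capacity and Distributed Optimization of One-Dimensional Wireless Networks with Inter-Session Network Coding

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine the multi-session capacity region of lossless wireless networks whose $n$ nodes lie on a line and share a transmission range, under schedules that do not depend on the data. The node positions, the conflict graph and the unicast or multicast sessions are arbitrary, and a transmission may be overheard by any number of nodes. For given transmission rates, the region is described by $3n$ explicit inequalities. The converse holds for nonlinear codes, and a locally constructed random linear code meets it. For concave utilities of bounded slope, CSMA with a new back-pressure weight finds rates whose utility is arbitrarily close to the optimum over all codes. For unicast sessions the gain over routing is at most two, and one-hop XOR coding can lose this whole factor. For networks with only forward hyperlinks, we allow arbitrary ranges and characterize the capacity region by a linear program of polynomial size.**

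## I. Introduction

Network coding [1, 2] settles the capacity of a single multicast session, and random linear codes achieve it without coordination [3]. No such theory exists for several sessions. Exact solvability is undecidable in general [4], and coding can beat routing even in undirected networks [5]. Wireless cross-layer designs therefore fix a class of codes in advance. The two common classes are one-hop XOR coding [6, 7] and coding between pairs of sessions [8, 9]. Shao and Li [10] combine one-hop coding with CSMA scheduling and flow control. Their distributed algorithm is near-optimal for a given list of coding opportunities, and they set the construction of optimal codes aside.

What such designs give up is known in few cases. Exact multi-session regions are known for lines in which a node talks only to its immediate neighbors [11–14]. The strongest of these results are due to Yazdi, Savari and Kramer [13] and Kramer and Yazdi [14]. In those networks nothing is overheard beyond the next node, and there is no choice of relays. For longer ranges, the general results we know are approximate: constant-factor bounds for large random networks [15], and logarithmic approximations for several channel models [16].

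In this paper we solve the coding problem, together with scheduling and flow control, for one-dimensional networks with overhearing. Roads, tunnels and pipelines are typical deployments. Throughout, hyperlinks are lossless and schedules carry no information. Our results are as follows.

- For a common transmission range, we give the capacity region in closed form (Theorem 1). It holds for every conflict graph and any number of unicast or multicast sessions. To our knowledge, it is the first exact result of this generality for ranges that cover several nodes.
- We achieve this region with a random linear code in which every node decodes the sessions passing through it (Proposition 1). We also give a distributed algorithm that finds near-optimal rates for the code, with a constant step size and without assuming time-scale separation or bounded prices (Theorem 2).
- For unicast sessions in connected networks of this kind, coding gains at most a factor of two over routing (Corollary 1). The factor is approached with all traffic flowing in one direction, where one-hop XOR coding gains nothing (Section III).
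- For one-way networks, in which each node may have many forward hyperlinks with different ranges and rates, we give the capacity region as a linear program (Theorem 3).

We use several known ideas: random linear coding [3], the mixing of opposite flows [11], and converses based on functional dependence [17, 18]. The algorithm uses the CSMA chain of [10, 19, 20], back-pressure [21] and drift-plus-penalty analysis [22]. The main new ingredient is the rule that decides which sessions enter each coded packet. Proofs are given in the Appendix.

## II. Cross-layer Optimization of One-Dimensional Wireless Networks over All Network Codes

### A. Problem Setting and Formulation

The nodes are $1,\dots,n$, from left to right, and intervals are sets of integers. Node $i$ has one hyperlink, of rate $\lambda_i>0$. It is heard without error by all nodes of an interval $[a_i,b_i]$ that contains $i$. We assume

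$$a_1\le\dots\le a_n,\qquad b_1\le\dots\le b_n. \tag{1}$$

Nodes at arbitrary points of a line with a common range satisfy (1). Reception by the whole interval models carrier sensing without hidden terminals.

The conflict graph on the hyperlinks is arbitrary, and $\mathcal H$ is the family of its independent sets. The feasible vectors of transmission rates form the set

$$\mathcal Z=\Big\{\boldsymbol z\ge0:\ z_i\le\lambda_i\sum_{h\ni i}p_h\ \ \forall i,\ \text{ for some distribution }\boldsymbol p\text{ on }\mathcal H\Big\}.$$

Each session $s\in S$ has a source $\sigma_s$, a rate $x_s$, and a nonempty set of destinations other than $\sigma_s$.

A *code* of length $N$ gives session $s$ an independent uniform message $M_s$ of $Nx_s$ bits. It consists of a fixed sequence of transmissions $Y_1,\dots,Y_m$ with fixed senders and lengths. Each transmission is an arbitrary function of the sender's messages and of what the sender has heard so far. Node $i$ sends at most $Nz_i$ bits in total.

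The *capacity region* $\mathcal C(\boldsymbol z)$ is the closure of the set of vectors $\boldsymbol x$ for which all destinations can decode with error probability tending to zero. Given utilities $U_s$, we consider the problem

$$U^\star=\max\Big\{\sum_{s\in S}U_s(x_s):\ \boldsymbol x\in\mathcal C(\boldsymbol z),\ \boldsymbol z\in\mathcal Z\Big\}. \tag{2}$$

Unlike the master problem of [10], problem (2) ranges over all codes.

### B. Capacity Region

The *span* $[\ell_s,t_s]$ of session $s$ is the smallest interval containing its destinations and $[a_{\sigma_s},b_{\sigma_s}]$. Let

$$o_i=\sum_{s:\sigma_s=i}x_s,\qquad \mathcal N_y^+=\{i:i<y\le b_i\},\qquad \mathcal N_y^-=\{i:a_i\le y<i\}.$$

Thus $o_i$ is the traffic that originates at $i$. The sets $\mathcal N_y^+$ and $\mathcal N_y^-$ contain the nodes that $y$ hears on its left and on its right.

**Theorem 1.** *Under (1), a vector $\boldsymbol x\ge0$ lies in $\mathcal C(\boldsymbol z)$ if and only if, for every node $y$,*

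$$o_y\le z_y, \tag{3}$$

$$\sum_{s:\,\sigma_s<y\le t_s}x_s\ \le\sum_{i\in\mathcal N_y^+}z_i, \tag{4}$$

$$\sum_{s:\,\ell_s\le y<\sigma_s}x_s\ \le\sum_{i\in\mathcal N_y^-}z_i. \tag{5}$$

*Every point of the region is approached by linear codes with zero error.*

In words, each session may as well be multicast to its whole span, and then the cuts are the only constraints. If $a_i$ and $b_i$ are the immediate neighbors of $i$, we recover the node-constrained region of [13].

Subtracting the sessions whose source lies in $\mathcal N_y^+$ turns (4) into the equivalent form

$$\sum_{s:\,b_{\sigma_s}<y\le t_s}x_s\ \le\sum_{i\in\mathcal N_y^+}(z_i-o_i). \tag{6}$$

Inequality (5) has a mirror form.

**Corollary 1.** *Assume (1), and suppose that every node is heard by its immediate neighbors and that all sessions are unicast. If $\boldsymbol x\in\mathcal C(\boldsymbol z)$, then $\boldsymbol x/2$ is achieved by routing with the same $\boldsymbol z$.*

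### C. Design and Implementation of the Code

Let $\boldsymbol x$ and $\boldsymbol z$ be integer vectors satisfying (3)–(5). The code works in rounds. In each round, session $s$ releases $x_s$ packets and node $i$ sends $z_i$ symbols. Packets and symbols are elements of $\mathbb F_q$, or vectors over it. A packet $p$ inherits the source $\sigma_p$ and the span $[\ell_p,t_p]$ of its session.

**Windows.** List the symbols of one round in increasing order of their senders. Put $E_i=\sum_{j<i}z_j$, so that node $i$ occupies the positions $(E_i,E_{i+1}]$. For $1\le y\le n+1$, let $P_y$ be the number of packets with $\sigma_p<y\le t_p$, and put

$$L_y=E_y-P_y .$$

Node $y$ will decode these $P_y$ packets from the *window* $(L_y,E_y]$, that is, from the last $P_y$ symbols listed before its own.

Let $d_y$ be the number of packets with $t_p=y$. Then $P_{y+1}=P_y+o_y-d_y$, and (3) gives

$$L_{y+1}-L_y=z_y-o_y+d_y\ge d_y. \tag{7}$$

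By (1), $\mathcal N_y^+$ consists of consecutive nodes just before $y$. Hence (4) says that $y$ hears its entire window:

$$L_y\ge E_{j+1}\quad\text{whenever } b_j<y. \tag{8}$$

This also holds for $y=n+1$, since $P_{n+1}=0$.

**Audiences.** For the symbol in position $m$, sent by node $i$, let $\omega(m)$ be the largest $y$ with $L_y<m$. We have $i\le\omega(m)\le b_i$, because $L_i\le E_i<m\le E_{i+1}\le L_{b_i+1}$. By (7), the windows containing $m$ are exactly those of the nodes in $(i,\omega(m)]$.

The mirror construction, based on (5), gives the same symbol a left end $\alpha(m)\in[a_i,i]$. We call $[\alpha(m),\omega(m)]$ the *audience* of the symbol.

**Encoding.** Each symbol is a linear combination of *all packets whose span contains its audience*. The coefficients are independent and uniform in $\mathbb F_q$. They are drawn once and made known to the receivers.

In round $\tau$, node $i$ uses the copy of packet $p$ released in round $\tau-|i-\sigma_p|$. Copies are released in rounds $1,\dots,G$, and all other copies are zero.

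To find its audiences, node $i$ needs only the symbol counts of the nodes in $[a_i,b_i]$, and the rates, sources and spans of the sessions passing through those nodes.

**Proposition 1.** *Assume (1), and let the integer vectors $\boldsymbol x,\boldsymbol z$ satisfy (3)–(5). With probability at least $1-n\sum_sx_s/q$ over the coefficients, the code can be carried out, and within $G+n$ rounds every node decodes all $G$ copies of every packet whose span contains it.*

A round depends only on earlier rounds. Its symbols can therefore be sent in any conflict-free order.

### D. Distributed Solution

We now solve (2). The nodes move virtual tokens between counters, and the resulting counts become the parameters of the code.

Session $s$ has the following counters, all initially zero:

- $Q_s^0$ at its source;
- $Q_s^+(y)$ at each node $y\in[b_{\sigma_s},t_s]$;
- $Q_s^-(y)$ at each node $y\in[\ell_s,a_{\sigma_s}]$.

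Tokens that reach $Q_s^+(t_s)$ or $Q_s^-(\ell_s)$ leave at once, so these two counters stay at zero. The prices are $r=\epsilon Q$ for a constant $\epsilon\in(0,1]$. A node sees the current counters of the nodes in its range, and ties are broken by a fixed rule.

**Flow Control:** Tokens enter $Q_s^0$ at a Poisson rate $\xi_s$ that maximizes $U_s(\xi)-r_s^0\xi$ over $[0,\lambda_{\sigma_s}]$.

**Weights:** With an empty maximum read as zero, define

$$\delta_y^+=\max_{s:\,b_{\sigma_s}<y\le t_s}\big[r_s^+(y-1)-r_s^+(y)\big]_+,\qquad \delta_y^-=\max_{s:\,\ell_s\le y<a_{\sigma_s}}\big[r_s^-(y+1)-r_s^-(y)\big]_+,$$

$$w_i^{\rm own}=\max_{s:\sigma_s=i}\big[r_s^0-r_s^+(b_i)-r_s^-(a_i)\big]_+,\qquad w_i^{\rm rel}=\sum_{i<y\le b_i}\delta_y^++\sum_{a_i\le y<i}\delta_y^-. \tag{9}$$

The weight of node $i$ is $w_i=\max(w_i^{\rm own},w_i^{\rm rel})$. In [10], a hyperlink chooses sessions from a prescribed list. Here every receiver chooses its own best session, and the differentials are added.

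**Algorithm 1** (run at each node $i$, with a constant $\beta>0$)

1. While no conflicting node is active, become active at the instantaneous rate $\lambda_i\exp(\beta\lambda_iw_i)$.
2. Stay active for an exponential time of rate $\lambda_i$. This counts as one transmission.
3. When the transmission ends, act on the current counters.
   - If $w_i^{\rm own}>w_i^{\rm rel}$, make an *own move*. For a maximizing session $s$, remove one token from $Q_s^0$ and add one to each of $Q_s^+(b_i)$ and $Q_s^-(a_i)$.
   - Otherwise make a *relay move*. For every positive term $\delta_y^\pm$ of $w_i^{\rm rel}$, move one token of a maximizing session from $Q_s^\pm(y\mp1)$ to $Q_s^\pm(y)$.

### E. Convergence Properties

Let $Z_i(T)$ be the number of transmissions completed by node $i$ up to time $T$. Let $X_s(T)$ be the smaller of the numbers of tokens of $s$ that have left at $t_s$ and at $\ell_s$.

**Theorem 2.** *Assume (1), and let each $U_s$ be continuous, concave and nondecreasing, with $U_s'(0)\le V<\infty$. Then:*

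1. *All prices are at most $V+\epsilon$ at all times.*
2. *For every $T$, the pair $(\boldsymbol X(T),\boldsymbol Z(T))$ satisfies (3)–(5).*
3. *With probability one,*

$$\liminf_{T\to\infty}\sum_sU_s\Big(\frac{X_s(T)}T\Big)\ \ge\ U^\star-\frac{\log|\mathcal H|}\beta-C\epsilon,$$

*where $C$ depends on the network, the sessions, $V$ and $\beta$, but not on $\epsilon$.*

By part 2 and Proposition 1, repeating the recorded transmissions carries $X_s(T)$ packets of each session per repetition. The record respects the link rates, since almost surely $Z_i(T)$ equals $\lambda_i$ times the active time of $i$, up to $o(T)$.

The algorithm thus fixes the parameters, and the data are coded afterwards. We make no claim about delay, and $C$ may be exponential in $n$.

### F. One-Way Networks with Variable Ranges

We now drop (1). A *one-way network* has any finite set of hyperlinks $e$, each sent by a node $i_e$ and heard by the nodes of $(i_e,b_e]$. A node may own several hyperlinks with different ranges, rates and conflicts. A code sends at most $Nz_e$ bits on $e$.

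All destinations lie to the right of their sources. In this subsection $t_s$ is the rightmost destination of $s$. We number the sessions so that $\sigma_1\le\sigma_2\le\cdots$.

**Theorem 3.** *In a one-way network, a vector $\boldsymbol x\ge0$ lies in $\mathcal C(\boldsymbol z)$ if and only if there are numbers $f_e^s(y)\ge0$, defined for $\sigma_s\le i_e<y\le b_e$ and zero otherwise, such that*

$$\sum_sf_e^s(y)\le z_e\quad\text{for all }e,y, \tag{10}$$

$$\sum_{s\ge k}f_e^s(y)\ \text{ is nondecreasing in }y\in(i_e,b_e]\quad\text{for all }e,k, \tag{11}$$

$$\sum_ef_e^s(y)\ge x_s\quad\text{for all }s\text{ and all }y\in(\sigma_s,t_s]. \tag{12}$$

*Codes that only XOR whole packets approach every point of the region with zero error.*

Condition (11) says that one transmission can serve several sessions on disjoint parts of its range, provided that later sources take the farther parts.

## III. Numerical Examples

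Take $2k+1$ nodes with unit spacing, range $k$ and unit link rates, and let all hyperlinks conflict. For $j=1,\dots,k$, session $j$ goes from node $j$ to node $j+k+1$. We compute the largest common rate exactly.

**All codes.** By (3) and (6), a code with rates $x_j$ needs total airtime at least $\sum_jx_j+\max_jx_j$. The common rate is therefore at most $1/(k+1)$.

This value is attained as follows. With $M_0=0$, source $j$ sends $M_{j-1}\oplus M_j$, having decoded $M_{j-1}$ from the earlier sources. Node $k+1$ then sends $M_k$. Node $j+k+1$ hears node $k+1$ and the sources $j+1,\dots,k$, and the XOR of what it hears is $M_j$. For $k=2$ this is a wireless form of the grail structure of [9].

**One-hop XOR coding.** Here a node sends XORs of uncoded packets that it holds. A receiver keeps only an uncoded packet that it can decode on reception.

Call the rightmost holder of a packet its *frontier*. Suppose one transmission advanced the frontiers of two packets $p$ and $p'$ to nodes $y<y'$. To decode $p'$, node $y'$ must already hold $p$, a contradiction. So each transmission advances at most one frontier, and by at most $k$.

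Every packet therefore costs two transmissions. The best common rate is $1/(2k)$, the same as for routing.

**Two sessions at a time.** A code that serves at most two sessions has $\max_jx_j\ge\frac12\sum_jx_j$. Time-sharing such codes gives a common rate of at most $2/(3k)$.

TABLE I. LARGEST COMMON RATE

| $k$ | Routing or one-hop XOR | Two sessions at a time (upper bound) | All codes |
|---|---|---|---|
| 2 | 1/4 | 1/3 | 1/3 |
| 10 | 1/20 | 1/15 | 1/11 |
| 100 | 1/200 | 1/150 | 1/101 |

The gain $2k/(k+1)$ tends to two, so the constant in Corollary 1 cannot be improved.

## IV. Conclusions

For lossless one-dimensional wireless networks with a common range, the capacity region with inter-session coding has a closed form. A local random linear code achieves it, and a back-pressure CSMA algorithm optimizes over it. Decoding at every hop loses nothing here, provided that a receiver may combine packets from several neighbors. For one-way networks the region remains a linear program when ranges vary. Two-way networks with variable ranges, lossy links and planar networks remain open.

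## Appendix: Proofs

### A. Converse of Theorem 1

Let $Y=(Y_1,\dots,Y_m)$. Let $M$ be the tuple of all messages, and let $M^{(i)}$ be the messages of node $i$.

A given value of $Y$ occurs exactly when each node's messages produce that node's entries of $Y$ from the earlier entries. This is a separate condition on each $M^{(i)}$. Hence the $M^{(i)}$ are conditionally independent given $Y$. Every message is decoded by a node other than its source, so Fano's inequality gives

$$H(M\mid Y)=\sum_iH\big(M^{(i)}\mid Y,(M^{(j)})_{j\ne i}\big)=o(N). \tag{13}$$

For a set $W$ of nodes, let $Y_W$ denote their transmissions. By induction on time,

$$Y_W\text{ and the messages of the nodes outside }W\text{ determine }Y. \tag{14}$$

Taking $W=\{y\}$ in (14) and using (13), we get $No_y\le H(Y_{\{y\}})+o(N)\le Nz_y+o(N)$. This proves (3).

For (4), put

$$W=\mathcal N_y^+,\qquad A=\{s:\sigma_s<y\le t_s\},\qquad A'=\{s:b_{\sigma_s}<y\le t_s\}\subseteq A.$$

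The nodes $y,\dots,n$ own no message of $A$. To the left of $y$, they hear only nodes of $W$. So $(Y_W,M_{A^c})$ determines everything they hear. For $s\in A'$, the node $t_s\ge y$ is a destination of $s$. Therefore

$$H(M_{A'}\mid Y_W,M_{A^c})=o(N).$$

Every session of $A\setminus A'$ has its source in $W$. By (14), $(Y_W,M_{A^c},M_{A'})$ determines $Y$. With (13), this gives $H(M_A\mid Y_W,M_{A^c})=o(N)$. Hence

$$N\sum_{s\in A}x_s=H(M_A\mid M_{A^c})\le H(Y_W)+o(N)\le N\sum_{i\in W}z_i+o(N).$$

This proves (4), and (5) is symmetric. ∎

### B. Proposition 1 and Achievability in Theorem 1

**Step 1: the support of a packet.** Consider the symbol in position $m$, sent by node $i$, and a packet $p$ with $\sigma_p\le i$. By (1),

$$\ell_p\le a_{\sigma_p}\le a_i\le\alpha(m).$$

So $p$ enters the symbol exactly when $t_p\ge\omega(m)$, that is, when $m\le L_{t_p+1}$. The condition $\sigma_p\le i$ means $m>E_{\sigma_p}$. Thus, among the symbols sent at or to the right of its source, $p$ enters exactly the positions $(E_{\sigma_p},L_{t_p+1}]$.

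**Step 2: every window is invertible.** Fix $y$. Form the $P_y\times P_y$ matrix $\Gamma_y$ whose rows are the positions in $(L_y,E_y]$ and whose columns are the packets with $\sigma_p<y\le t_p$. Its entry is the coefficient of $p$ in the symbol if the sender $i$ satisfies $\sigma_p\le i$, and is zero otherwise. By Step 1, column $p$ has independent random entries on the interval

$$J_p=\big(\max(E_{\sigma_p},L_y),\ \min(L_{t_p+1},E_y)\big]$$

and zeros elsewhere.

Let $A$ be a nonempty set of these packets. Let $j$ and $j'$ be its smallest and largest sources, and let $u=\max_{p\in A}t_p$. We have

$$E_y-L_y=P_y\ge|A|,\qquad E_y-E_j\ge\sum_{j\le i<y}o_i\ge|A|,\qquad L_{u+1}-L_y\ge\sum_{y\le v\le u}d_v\ge|A|.$$

The second inequality uses (3), and the third uses (7). A packet with source $j'$ has a span that reaches $b_{j'}$, so $b_{j'}\le u$. Then (8) and (3) give

$$L_{u+1}-E_j\ge E_{j'+1}-E_j\ge\sum_{j\le i\le j'}o_i\ge|A|.$$

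Together, these four inequalities say that

$$\min(L_{u+1},E_y)-\max(E_j,L_y)\ge|A|. \tag{15}$$

Applied to single packets, (15) shows that every $J_p$ is nonempty. If $\bigcup_{p\in A}J_p$ is an interval, its size is the left side of (15). For a general $A$, apply this to each maximal interval of the union. We obtain $|\bigcup_{p\in A}J_p|\ge|A|$ for every $A$.

By Hall's theorem, the support of $\Gamma_y$ contains a perfect matching. So $\det\Gamma_y$ is a nonzero polynomial of degree $P_y$ in the coefficients. By the Schwartz–Zippel lemma, it vanishes with probability at most $P_y/q$.

The same holds for the mirror matrices. A packet is counted at most once at each node. Hence all matrices are invertible with probability at least $1-n\sum_sx_s/q$, and we assume that they are.

**Step 3: decoding.** We show the following by induction on $\tau$. At the start of round $\tau$, every node $y$ in the span of $p$ knows the copies of $p$ released up to round $\tau-|y-\sigma_p|$.

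For $\tau\le0$ these copies are zero. The claim also shows that every node can form its symbols in round $\tau$, since a node belongs to the audience of each of its own symbols.

The claim is clear for $\sigma_p=y$. By symmetry, it remains to treat $\sigma_p<y$. For each position in its window, with sender $i$, node $y$ takes the symbol sent in round $\tau-(y-i)$. It heard this symbol by (8), and it belongs to the symbol's audience. So every packet in the symbol has $y$ in its span. These packets are of two kinds.

- If $\sigma_p\le i$, the copy used was released in round $\tau-(y-i)-(i-\sigma_p)=\tau-(y-\sigma_p)$. This is one of the $P_y$ unknowns.
- If $\sigma_p>i$, the copy used was released in round $\tau-(y-i)-(\sigma_p-i)$. Since $|y-\sigma_p|<(y-i)+(\sigma_p-i)$, node $y$ already knows it by the induction hypothesis.

Node $y$ subtracts the packets of the second kind and inverts $\Gamma_y$. This completes the induction and proves Proposition 1.

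Finally, suppose that real vectors $(\boldsymbol x,\boldsymbol z)$ satisfy (3)–(5). Then so do $(\lfloor N_0\boldsymbol x\rfloor,\lceil N_0\boldsymbol z\rceil)$ for every integer $N_0\ge1$. Choose $q>nN_0\sum_sx_s$, fix coefficients for which all matrices are invertible, and let $G$ and $N_0$ grow. The resulting zero-error codes approach $\boldsymbol x$, which proves Theorem 1. ∎

### C. Corollary 1

For node weights $c_i\ge0$, let $\Delta_s$ be the least total weight of the transmitters on a route for session $s$. By linear programming duality, it suffices to prove

$$\sum_sx_s\Delta_s\le2\sum_ic_iz_i\quad\text{for all }\boldsymbol c\ge0.$$

Let $D(y)$ be the least weight of a left-to-right route from node $1$ to node $y$, with $D(1)=0$. Then $D$ is nondecreasing, and $D(b_i)-D(i)\le c_i$.

Consider a rightward session with source $\sigma$. We claim that

$$\Delta_s\le2c_\sigma+D(t_s)-D(b_\sigma). \tag{16}$$

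If the source reaches the destination directly, then $t_s=b_\sigma$ and (16) is clear.

Otherwise $t_s$ is the destination. Take an optimal route from $1$ to $t_s$, and let $i$ be its first transmitter to the right of $\sigma$. Such a transmitter exists because $t_s>b_\sigma$. By (1), $i\le b_\sigma$. The part of the route before $i$ has weight at least $D(i)\ge D(\sigma)$. Replacing that part by one transmission of $\sigma$ gives $\Delta_s\le c_\sigma+D(t_s)-D(\sigma)$, and (16) follows.

Now multiply (6) by $D(y)-D(y-1)$ and sum over $y\ge2$. Using (3), we get

$$\sum_sx_s\big(D(t_s)-D(b_{\sigma_s})\big)\le\sum_i(z_i-o_i)\big(D(b_i)-D(i)\big)\le\sum_ic_i(z_i-o_i).$$

Leftward sessions are symmetric. Adding the two directions yields

$$\sum_sx_s\Delta_s\le2\sum_ic_io_i+2\sum_ic_i(z_i-o_i)=2\sum_ic_iz_i.\qquad∎$$

### D. Theorem 2

**Part 1.** Tokens enter $Q_s^0$ only while $r_s^0\le V$. In a move, any other counter gains at most one token, and only from a strictly larger counter. So no price exceeds $V+\epsilon$. Likewise, a counter loses at most one token, and only if it is positive.

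In particular, the active set $h$ and the counters form a finite Markov chain. Let $\mathcal L$ be its generator.

**Part 2.** Let $O_i$ be the number of own moves of node $i$. Then $\sum_{s:\sigma_s=i}X_s\le O_i\le Z_i$, which is (3).

If $b_{\sigma_s}<y\le t_s$, at least $X_s$ tokens of $s$ have moved from $y-1$ to $y$. Each relay move of a node in $\mathcal N_y^+$ carries at most one token across this gap, and no other move carries any. Hence

$$\sum_{s:\,b_{\sigma_s}<y\le t_s}X_s\le\sum_{i\in\mathcal N_y^+}(Z_i-O_i).$$

This implies (6), and so (4). Inequality (5) is symmetric.

**Part 3.** Let $(\boldsymbol x^\star,\boldsymbol z^\star)$ solve (2), and put $W(h)=\sum_{i\in h}\lambda_iw_i$.

The price $r_s^0$ telescopes into $r_s^0-r_s^+(b_{\sigma_s})-r_s^-(a_{\sigma_s})$ plus the price differences along the two sides of the span. Bound these terms by $w_{\sigma_s}^{\rm own}$ and $\delta_y^\pm$. Then apply (6), its mirror form and (3), which hold by Theorem 1. This gives

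$$\sum_sr_s^0x_s^\star\le\sum_i\big[o_i^\star w_i^{\rm own}+(z_i^\star-o_i^\star)w_i^{\rm rel}\big]\le\sum_iz_i^\star w_i\le\max_{h\in\mathcal H}W(h). \tag{17}$$

Let $F=\frac\epsilon2\sum Q^2$, where the sum runs over all counters. A move of node $i$ changes $F$ by $-w_i+O(\epsilon)$. An arrival to session $s$ changes it by $r_s^0+\epsilon/2$. Therefore

$$\mathcal LF\le\sum_sr_s^0\xi_s-W(h)+C_1\epsilon. \tag{18}$$

For a frozen vector $\boldsymbol w$, the active set is an irreducible reversible chain. Let $\mathcal A_{\boldsymbol w}$ be its generator. Its stationary law is $p_h\propto e^{\beta W(h)}$. The mean $\overline W=\sum_hp_hW(h)$ plus $1/\beta$ times the entropy of $\boldsymbol p$ equals $\frac1\beta\log\sum_he^{\beta W(h)}$. Hence

$$\overline W\ge\max_hW(h)-\frac{\log|\mathcal H|}\beta. \tag{19}$$

Let $g(h,\boldsymbol w)$ be the solution of $\mathcal A_{\boldsymbol w}g=W-\overline W$ with $\sum_hp_hg(h,\boldsymbol w)=0$. It is smooth in $\boldsymbol w$. So it is Lipschitz on the box $[0,n(V+1)]^n$, which contains $\boldsymbol w$ by part 1 and does not depend on $\epsilon$.

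Arrivals and moves occur at bounded rates, and each changes $\boldsymbol w$ by $O(\epsilon)$. Therefore

$$\mathcal Lg\le W(h)-\overline W+C_2\epsilon. \tag{20}$$

Since $x_s^\star\le\lambda_{\sigma_s}$, the flow control rule gives $r_s^0(\xi_s-x_s^\star)\le U_s(\xi_s)-U_s(x_s^\star)$. Combining this with (17)–(20), we obtain

$$\mathcal L(F+g)\le\sum_sU_s(\xi_s)-U^\star+\frac{\log|\mathcal H|}\beta+(C_1+C_2)\epsilon. \tag{21}$$

On a finite chain, the time average of $\mathcal L\phi$ tends to zero almost surely for every function $\phi$, by the strong law for martingales. The same law and part 1 give $X_s(T)=\int_0^T\xi_s\,dt+o(T)$ almost surely. Average (21) over $[0,T]$, and use the concavity and Lipschitz continuity of $U_s$. ∎

### E. Theorem 3

**Converse.** Write $M_{<s}=(M_1,\dots,M_{s-1})$. Let $\mathcal V^y_\tau$ consist of the messages with sources in $[y,n]$, together with those of $Y_1,\dots,Y_\tau$ that are sent on hyperlinks with $b_e\ge y$. For $i_e<y\le b_e$, put

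$$f_e^s(y)=\frac1N\sum_{\tau:\,Y_\tau\text{ is sent on }e}I\big(M_s;Y_\tau\mid\mathcal V^y_{\tau-1},M_{<s}\big).$$

A transmission on $e$ is a function of the messages with sources in $[1,i_e]$. So $f_e^s(y)=0$ when $\sigma_s>i_e$, and

$$\sum_{s\ge k}f_e^s(y)=\frac1N\sum_{\tau:\,Y_\tau\text{ is sent on }e}H\big(Y_\tau\mid\mathcal V^y_{\tau-1},M_{<k}\big).$$

This is at most $z_e$. It is nondecreasing in $y$, because $\mathcal V^{y+1}_{\tau-1}$ is part of $\mathcal V^y_{\tau-1}$. Thus (10) and (11) hold.

Now let $\sigma_s<y\le t_s$. A transmission $Y_\tau$ by a node in $[y,n]$ is a function of $\mathcal V^y_{\tau-1}$. Also, $M_s$ is independent of $(\mathcal V_0^y,M_{<s})$. The chain rule and Fano's inequality give

$$\sum_ef_e^s(y)=\frac1NI\big(M_s;\mathcal V_m^y\mid M_{<s}\big)\ge x_s-o(1).$$

A convergent subsequence of the arrays $f$ satisfies (10)–(12).

**Achievability, Step 1: chains.** For $\theta\in(0,z_e)$, let $\kappa_\theta(y)$ be the largest $k$ with $\sum_{s\ge k}f_e^s(y)>\theta$, if there is one. By (11), $\kappa_\theta$ is defined on a final segment of $(i_e,b_e]$ and is nondecreasing there. By (10), the set of $\theta$ with $\kappa_\theta(y)=s$ has measure $f_e^s(y)$.

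Thus the rate of $e$ is divided among finitely many *chains*. A chain is a list of hops, in which session $s_l$ is assigned the interval $(u_l,v_l]$, and

$$s_1<\dots<s_k,\qquad \sigma_{s_k}\le i_e\le u_1<v_1\le u_2<\dots\le u_k<v_k\le b_e. \tag{22}$$

Multiply all rates by a large integer $N_0$. Round the number of *slots* given to each chain up, and round the number $K_s$ of packets of each session down. By (12), every $y\in(\sigma_s,t_s]$ lies in at least $K_s$ intervals of session $s$.

**Step 2: paths.** All packets of $s$ start at $\sigma_s$. For $y=\sigma_s+1,\dots,t_s$ in turn, each packet standing at $y-1$ takes an unused interval $(u,v]$ that contains $y$. It then hops from $y-1$ to $\min(v,t_s)$.

Such an interval exists, because the used intervals that contain $y$ belong to distinct packets that have already reached $y$. Shorten the used intervals to these hops and delete the others. This preserves (22). Each packet $p$ now has a path $\sigma_p=y_0<y_1<\dots<y_J=t_p$.

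Next take $G$ copies of every packet and $G+n$ copies of every slot. Let copy $g$ of a packet make its $j$-th hop in copy $g+j$ of the corresponding slot. When the slots are listed by copy number, the hops of each packet occur in their natural order. The relative overhead of Steps 1 and 2 vanishes as $N_0$ and $G$ grow.

**Step 3: the code.** We give packet $p$ a value $\Phi_{p,j}$ at each point $y_j$ of its path. The last value $\Phi_{p,J}$ is its message.

In a slot with hops $1,\dots,k$, let $A_l$ and $B_l$ be the values of the $l$-th packet before and after its hop. We require

$$B_l=A_1\oplus\dots\oplus A_l,\qquad\text{equivalently}\qquad A_l=B_l\oplus B_{l-1},\quad B_0=0. \tag{23}$$

The slot transmits $B_k$. The second form of (23) defines all the values, by recursion in increasing order of sessions and backwards along each path.

*Claim.* If $\sigma_p<y\le y_j$, then node $y$ can compute $\Phi_{p,j}$ from what it hears.

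The case $j=0$ is empty. We use induction along the list of slots. Consider $B_l$ in a slot sent by node $i$, and let $\sigma_{s_l}<y\le v_l$.

- Suppose $y\le i$. Every $l'\le l$ has $\sigma_{s_{l'}}<y\le u_{l'}$. So $y$ knows $A_1,\dots,A_l$, and hence $B_l$.
- Suppose $y>i$. Then $y$ hears $B_k$. Every $l'>l$ has $\sigma_{s_{l'}}\le i<y\le u_{l'}$. So $y$ knows $A_{l+1},\dots,A_k$, and hence $B_l$.

This proves the claim. In particular, every destination obtains its message.

It remains to check that the nodes can form their transmissions, going from left to right. A source $\sigma$ computes the values of its own packets by the recursion (23). Each value $B_{l-1}$ that it needs belongs to a packet of an earlier session, and $v_{l-1}>i_e\ge\sigma$. If that packet has source $\sigma$, the value has already been computed. Otherwise it is known by the claim.

Finally, the sender $i$ of a slot knows every $A_l$. If $\sigma_{s_l}=i$, it knows $A_l$ as the source. If $\sigma_{s_l}<i$, it knows $A_l$ by the claim, since $i\le u_l$. ∎
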